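# On fluctuating weights in regulator problems with a constrained final state

Claude

*Autonomous unpublished manuscript*

We minimize $\int_0^T\langle Qu,u\rangle\,dt$ subject to $\|x(T)-y\|\le\varepsilon$, for a time-invariant linear plant on a Hilbert space with finitely many admissible inputs. The weights $Q$ are uniformly bounded, uniformly positive and rapidly fluctuating. We prove that every random weight of vanishing correlation range can be replaced in the limit by its harmonic mean, for all reachable $y$ and all $\varepsilon\ge0$, if and only if the reachable space is independent of time. The same holds for all deterministic weights with weakly convergent inverses if and only if, in addition, the semigroup is compact on that space. For stationary scalar noise and $\varepsilon=0$ we estimate the expected excess cost in terms of the time at which the reachable space stops growing.

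## Introduction

Pedemonte [14, Corollary 2] studied the regulator problem with cost $\int_0^T\langle Q_nu,u\rangle\,dt$ and a constrained final state. For a finite dimensional plant, her result shows that values and optimal controls converge, the latter weakly, whenever $Q_n^{-1}\rightharpoonup Q_0^{-1}$. Thus a rapidly fluctuating price of control acts like its harmonic mean. The controller works when control is cheap, and the resulting oscillations do not reach the final state.

Her proof uses that the constraint operator has finite rank. A distributed plant has modes of arbitrarily high frequency, which the same oscillations may excite. We ask which plants obey the harmonic mean law, and how much more one pays for the others. We answer for time-invariant plants with $q<\infty$ admissible inputs, with no assumption on spectrum or controllability. The answer depends on the time $T_*$ after which the reachable space no longer grows. For an exactly controllable plant, $T_*$ is the minimal control time.

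In the first section we consider the least energy needed to reproduce the effect of a sinusoidal input. Its upper mean over frequencies lies between $\min(T,T_*)$ and $q\min(T,T_*)$ (Theorem 1).

In the second section we deduce two-sided estimates for the excess cost of exact control under stationary noise (Theorem 2). Take one input, a controllable undamped mode and a small noise of relative variance $\sigma^2$. For two explicit targets, the worst relative excess is then $\sigma^2\min(1,T_*/T)$ to leading order (Corollary 1).

The third section contains the main results. The harmonic mean law holds for all random weights of short range if and only if $T_*=0$ (Theorem 3). It holds for all deterministic weights with weakly convergent inverses if and only if $T_*=0$ and the semigroup is compact on the reachable space (Theorem 4). In both cases the convergence is uniform in $\varepsilon\ge0$. In particular, if the exact control cost at one horizon is insensitive to noise, then every reachable state can be reached arbitrarily fast.

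In the fourth section we show that the heat, beam and string equations exhibit the three possible behaviors.

Variational limits of control problems are studied in [1] and [18]. For the homogenization of exact controls when the plant oscillates in space, see [2], [12] and their references. Null controllability is a classical sufficient condition for the reachable space to be constant [15], [16]. We know of no earlier result relating $T_*$ to perturbations of the cost.

Our tools have classical sources. For scalar exponential systems, Theorem 1 is a form of the density theorems of Beurling [3] and Landau [10]; see [13] for complex frequencies. Its proof uses a smoothing device going back to Kahane [8], a trace comparison in the manner of [10], and a Hankel operator estimate in the manner of [7]. The compactness in Theorem 4 is the interior compactness of Lax and Koosis [9], [11].

## Notations, setting and assumptions

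Let $G$ generate a strongly continuous semigroup on a real Hilbert space $Y$. The plant is
$$\dot x=Gx+Bu,\qquad x(0)=0,\qquad u(t)\in\mathbb R^q .$$
The operator $B$ may be unbounded, but it is *admissible* [17]: the map $u\mapsto x(\tau)$ is bounded from $L^2(0,\tau)$ into $Y$. We count the time of controls and weights backwards from the final instant, which affects none of our hypotheses. This map then becomes
$$S_\tau u=\int_0^\tau e^{tG}Bu(t)\,dt .$$
Its range $R_\tau$ is the reachable space, normed by $\min\{\|u\|:S_\tau u=y\}$. It increases with $\tau$. Put
$$T_*=\inf\{\tau>0:\ R_{\tau'}=R_\tau\text{ for all }\tau'>\tau\}\in[0,\infty].$$

Fix $T>0$ and write $S=S_T$. A *sequence of weights* consists of measurable symmetric matrices $Q_n(t)$, $n=0,1,2,\dots$, such that
$$\alpha I\le Q_n(t)\le\omega I \tag{1}$$
for some constants $0<\alpha\le\omega$. We set $\xi_n=Q_n^{-1}-Q_0^{-1}$. Given $y\in R_T$ and $\varepsilon\ge0$, let $v_n(\varepsilon)$ and $u_n(\varepsilon)$ be the value and the unique solution of
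$$\min\Big\{\int_0^T\langle Q_nu,u\rangle\,dt:\ \|Su-y\|\le\varepsilon\Big\}.$$
Put $p_n(\varepsilon)=Q_nu_n(\varepsilon)$ and
$$d_n(y)=\sup_{\varepsilon\ge0}\big(|v_n(\varepsilon)-v_0(\varepsilon)|+\|p_n(\varepsilon)-p_0(\varepsilon)\|\big).$$
Thus $d_n(y)\to0$ means that, uniformly in $\varepsilon$, the values converge and $u_n-Q_n^{-1}Q_0u_0\to0$ in $L^2$.

Random weights are jointly measurable and satisfy (1) with deterministic constants, and $Q_0$ is deterministic. The sequence has *short range* if $E\xi_n(t)=0$ and the entries of $\xi_n(t)$ are uncorrelated with those of $\xi_n(t')$ for $|t-t'|>h_n$, where $h_n\to0$. Then $Q_0$ is the harmonic mean of $Q_n$. A short range sequence is *stationary with variance* $\sigma^2>0$ if $\xi_n$ is scalar and
$$E\,\xi_n(t)\xi_n(t')=\sigma^2\int e^{i\nu(t-t')}\,d\mu_n(\nu) \tag{2}$$
for even probability measures $\mu_n$.

Spaces are complexified when necessary. We write $\|f\|_\tau$ for the norm of $L^2(0,\tau)$, $\hat f(s)=\int_0^\infty e^{-st}f(t)\,dt$, and $e_1,\dots,e_q$ for the standard basis of $\mathbb R^q$. Hardy spaces refer to the right half-plane. The constant $C$ may change from line to line.

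## Standard facts

We have $S_\tau^*z=f_z|_{(0,\tau)}$, where $f_z(t)=B^*e^{tG^*}z$ for $z\in D(G^*)$. For some $\gamma_0>0$ the map $z\mapsto e^{-\gamma_0t}f_z$ extends boundedly from $Y$ into $L^2(0,\infty)$ [17, Chapter 4]. The space $\mathcal F=\{f_z:z\in Y\}$ is invariant under the shifts $f\mapsto f(\cdot+r)$, $r\ge0$, and under integrals of these shifts over bounded intervals against continuous functions. Let $M=M_T=(\ker S)^\perp$ be the closure of $\mathcal F|_{(0,T)}$, and let $P$ be the orthogonal projection onto $M$.

By Douglas's lemma [5], $R_{\tau'}\subset R_\tau$ if and only if $\|f\|_{\tau'}\le C\|f\|_\tau$ on $\mathcal F$. If $\tau>T_*$, we may iterate $\|f(\cdot+\tau)\|_\tau\le C\|f\|_\tau$ to obtain, for all large $\gamma$,
$$\|e^{-\gamma t}f\|_{L^2(0,\infty)}\le C\|f\|_\tau,\qquad f\in\mathcal F. \tag{3}$$
Conversely, (3) for some $\gamma$ implies $T_*\le\tau$.

The feasible set is closed, convex and invariant under translation by $\ker S$. Hence
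$$p_n\in M,\qquad \langle p_n,u-u_n\rangle\ge0\quad\text{for every feasible }u. \tag{4}$$

For a bounded function $g\ge0$ on $\mathbb R$, the *upper mean*
$$\overline m(g)=\lim_{L\to\infty}\ \sup_a\frac1L\int_a^{a+L}g$$
exists by subadditivity. If $k$ is a probability density and $\pi_r$ is the Poisson kernel, then
$$\overline m(k*g)=\overline m(g),\qquad \lim_{r\to\infty}\ \sup\,(\pi_r*g)=\overline m(g). \tag{5}$$
Both formulas follow because a fixed translation changes $L^{-1}1_{[0,L]}$ and $\pi_r$ by $o(1)$ in $L^1$ as $L,r\to\infty$.

## 1. The cost of a sinusoidal input

The least energy of a control with the same final state as $u$ is $\|Pu\|^2$. Define
$$D_T(\nu)=\sum_{j=1}^q\|P(e^{i\nu t}e_j)\|^2,\qquad \Delta_T=\overline m(D_T).$$
The function $D_T$ is even and continuous, and $0\le D_T\le qT$.

LEMMA 1. *If $\Delta_T<T$, then $T_*\le T$.*

Proof. There are $L,c>0$ such that every interval of length $L$ contains a point $\mu$ with $D_T(\mu)\le T-c$. For such $\mu$, let $U_\mu(t)$ be the matrix with columns $(I-P)(e^{i\mu t}e_j)$, and put
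$$F_\mu(s)=\int_0^Te^{st}U_\mu(t)^*\,dt .$$
The matrix $TI-F_\mu(i\mu)$ is a Gram matrix with trace $D_T(\mu)$, so $F_\mu(i\mu)\ge cI$. The entire functions $F_\mu(\cdot+i\mu)$ are locally bounded, uniformly in $\mu$.

Let $\gamma=\gamma_0+L+2$. There is a constant $C$ such that, for each of these $\mu$, we have $\|F_\mu^{-1}\|\le C$ on some circle $|s-\gamma-i\mu|=r_\mu\in[L,L+1]$. Indeed, a sequence of counterexamples $F_\mu(\cdot+i\mu)$ would have a locally uniformly convergent subsequence. The determinant of its limit is nonzero at $0$. It therefore has no zeros on some circle with center $\gamma$ and radius in $[L,L+1]$, a contradiction.

For $f\in\mathcal F$ and $r\ge0$ we have $\int_0^TU_\mu(t)^*f(t+r)\,dt=0$. Taking Laplace transforms in $r$ gives, for $\operatorname{Re}s>\gamma_0$,
$$F_\mu(s)\hat f(s)=\int_0^TU_\mu(t)^*\int_0^te^{s(t-t')}f(t')\,dt'\,dt .$$
Hence $|\hat f|\le C\|f\|_T$ on our circles, and inside them by the maximum principle. The discs cover the line $\operatorname{Re}s=\gamma$, so
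$$|\hat f(\gamma+i\nu)|\le C\|f\|_T,\qquad f\in\mathcal F,\ \nu\in\mathbb R. \tag{6}$$

Fix $\delta>0$ and apply (6) at frequency $\nu$ to
$$f^\nu=\int_0^\delta e^{-(\gamma+i\nu)r}f(\cdot+r)\,dr\in\mathcal F .$$
At the point $\gamma+i\nu$, the Laplace transforms of $f^\nu$ and of $\min(t,\delta)f$ coincide. Plancherel's theorem in $r$ gives $\int\|f^\nu\|_T^2\,d\nu\le2\pi\delta\|f\|_{T+\delta}^2$. Squaring and integrating in $\nu$, we get
$$\|\min(t,\delta)e^{-\gamma t}f\|_{L^2(0,\infty)}\le C\|f\|_{T+\delta}.$$
This gives (3) with $\tau=T+\delta$, for every $\delta>0$. ∎

In the next two lemmas we fix $\tau>T_*$ and choose $\gamma>1$ so that (3) holds with $\gamma-1$. Let $\mathcal M$ be the closure of $e^{-\gamma t}\mathcal F$ in $L^2(0,\infty)$. Then
$$\|e^t\phi\|_{L^2(0,\infty)}\le C\|\phi\|_\tau,\qquad\phi\in\mathcal M. \tag{7}$$
Let $\rho(s)$ be the squared Hilbert–Schmidt norm of $\phi\mapsto\hat\phi(s)$ on $\mathcal M$. By (7), $\rho$ is bounded and continuous for $\operatorname{Re}s\ge0$. Put $\rho_0(\nu)=\rho(i\nu)$.

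The complement $\mathcal M^\perp$ in $L^2(0,\infty)$ is invariant under right shifts. By the Beurling–Lax theorem [11], its Laplace transforms form a space $\Theta H^2(\mathbb C^l)$. Here $l\le q$, and $\Theta$ is a bounded holomorphic $q\times l$ matrix with isometric boundary values. The reproducing kernel of $\hat{\mathcal M}$ is $(I-\Theta(s)\Theta(s')^*)/(s+\overline{s'})$, so
$$\operatorname{tr}(I-\Theta\Theta^*)(x+i\nu)=2x\,\rho(x+i\nu).$$
Taking $x$ small, we find that $l=q$ and that, uniformly in $\nu$,
$$-\log|\det\Theta(x+i\nu)|=x\rho(x+i\nu)+O(x^2).$$
Hence the inner function $\det\Theta$ has no singular measure on the imaginary axis and no zeros in a strip along it. It is therefore $e^{-as}$, $a\ge0$, times a Blaschke product with zeros $\lambda_k=x_k+iy_k$. Dividing by $x$ and letting $x\to0$ gives
$$\rho_0(\nu)=a+\sum_k\frac{2x_k}{x_k^2+(\nu-y_k)^2}. \tag{8}$$

LEMMA 2. *$\Delta_T=\overline m(\rho_0)$ for every $T\ge\tau$.*

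Proof. We work in $L^2(\mathbb R;\mathbb C^q)$, extending functions by zero. The projection onto $\mathcal M$ is
$$\Pi=1_+-\Theta1_+\Theta^*,$$
where $1_+$ is multiplication by $1_{(0,\infty)}$ and $\Theta$ acts as a unitary Fourier multiplier. Let $K$ be multiplication by $e^{\gamma t}1_{(0,T)}$. By (7), $K$ is an isomorphism of $\mathcal M$ onto $M$. Hence $J=\Pi K^2\Pi+I-\Pi$ is positive and invertible, and $V=K\Pi J^{-1/2}$ satisfies
$$V^*V=\Pi,\qquad VV^*=P.$$

Let $Z$ be an interval of length $L\ge2$, and let $X$ be the Fourier multiplier with symbol $\chi(\nu)=(1-\operatorname{dist}(\nu,Z))_+$. In Fourier variables, $[X,1_+]$ and $[X,K]$ have kernels bounded by $C|\chi(\nu)-\chi(\nu')|/|\nu-\nu'|$. Since
$$\|\chi(\cdot+h)-\chi\|_{L^2}^2\le C\min(h^2,|h|,L),$$
their Hilbert–Schmidt norms are $O(\sqrt{\log L})$. As $X$ commutes with $\Theta$, the same bound holds for $[X,\Pi]$ and $[X,J]$. It holds for $[X,J^{-1/2}]$ by the binomial series in $I-J/\|J\|$, an operator of norm less than one. So it holds for $[X,V]$.

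Computing in orthonormal bases of $M$ and $\mathcal M$, we have
$$\|XV\|_{HS}^2=\|XP\|_{HS}^2=\frac1{2\pi}\int\chi^2D_T,\qquad \|VX\|_{HS}^2=\|X\Pi\|_{HS}^2=\frac1{2\pi}\int\chi^2\rho_0 .$$
Both quantities are $O(L)$. Therefore $\int_Z(D_T-\rho_0)=O(\sqrt{L\log L})$, uniformly in the position of $Z$. ∎

LEMMA 3. *$T_*\le\overline m(\rho_0)$.*

Proof. Let $\overline m(\rho_0)<\tau_1<\tau_2$. By (5) there is $R>1$ such that $\pi_r*\rho_0\le\tau_1$ for $r\ge R-1$. Convolution with $\pi_r$ replaces $x_k$ by $x_k+r$ in (8). In particular, the points $\lambda_k+R$ satisfy the Blaschke condition. Let $b$ be $e^{-as}$ times their Blaschke product. Termwise integration gives
$$-\log|b(x+i\nu)|=\frac12\int_{R-x}^{R+x}(\pi_r*\rho_0)(\nu)\,dr\le\tau_1x,\qquad0\le x\le1. \tag{9}$$

The function $b(\cdot+R)$ is divisible by $\det\Theta$ in $H^\infty$, and $(\det\Theta)H^2\subset\Theta H^2$ by Cramer's rule. Thus $\hat w\in bH^2$ implies $e^{-Rt}w\in\mathcal M^\perp$. Given $f\in\mathcal F$, the function $g=e^{-(\gamma+R)t}f$ therefore satisfies $\hat g\perp bH^2$. So $b\,\overline{\hat g}=\hat k$ on the imaginary axis, for some $k\in L^2(0,\infty)$ with $\|k\|=\|g\|$.

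For every $w\in L^2(0,\infty)$, with a dot for the bilinear product of $\mathbb C^q$,
$$\langle w(\cdot-\tau_2),g\rangle=\frac1{2\pi i}\int_{\operatorname{Re}s=0}\frac{e^{-\tau_2s}}{b(s)}\,\hat w(s)\cdot\hat k(s)\,ds .$$
Here $\hat w\cdot\hat k\in H^1$, and by (9) $1/b$ is bounded for $0\le\operatorname{Re}s\le1$. Moving the contour to $\operatorname{Re}s=1$ bounds the right side in modulus by $e^{\tau_1-\tau_2}\|w\|\|g\|$. Hence $\|g\|_{L^2(\tau_2,\infty)}\le e^{\tau_1-\tau_2}\|g\|$, and so $\|g\|\le C\|g\|_{\tau_2}$. This gives (3) with $\tau_2$ and $\gamma+R$, whence $T_*\le\tau_2$. ∎

THEOREM 1. *For every $T>0$,*
$$\min(T,T_*)\le\Delta_T\le q\min(T,T_*).$$

Proof. If $T<T_*$, use Lemma 1 and $D_T\le qT$. If $T>T_*$, Lemmas 2 and 3 give $T_*\le\Delta_T=\Delta_\tau\le q\tau$ for every $\tau\in(T_*,T]$.

Finally let $T=T_*$. Since $M_{T+\delta}\subset M_T\oplus L^2(T,T+\delta)$, we have $D_{T+\delta}\le D_T+q\delta$. Thus $T_*-q\delta\le\Delta_T\le qT$ for every $\delta>0$. ∎

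## 2. Estimates for the excess cost

We begin with an elementary perturbation lemma.

LEMMA 4. *Let $y\in R_T$.*

(i) *There is a compact set $\mathcal K\subset M$, depending only on the unperturbed problem, such that*
$$d_n(y)\le C\sup_{p\in\mathcal K}\|P\xi_np\|,\qquad C=C(\alpha,\omega,y).$$

(ii) *With $p=p_0(0)$,*
$$\alpha\|P\xi_np\|^2\le v_n(0)-v_0(0)+\langle\xi_np,p\rangle\le\omega\|P\xi_np\|^2 .$$
*Every real $p\in M$ equals $p_0(0)$ for some $y\in R_T$.*

Proof. (i) Fix $\varepsilon$, and put $r=P\xi_np_0$ and $w=p_n-p_0\in M$. By (4), $\langle w,u_n-u_0\rangle\le0$. Since $u_n-u_0=Q_n^{-1}w+\xi_np_0$, we get $\|w\|\le\omega\|r\|$. Moreover $\|p_n\|\le\omega\|y\|_{R_T}$ and
$$v_n-v_0=\langle Q_n^{-1}(p_n+p_0),w\rangle+\langle r,p_0\rangle .$$
It remains to show that $\mathcal K=\{p_0(\varepsilon):\varepsilon\ge0\}$ is compact. The function $v_0$ is finite, convex and lower semicontinuous on $[0,\infty)$, hence continuous. The feasible sets are nested, so (4) gives
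$$\alpha\|u_0(\varepsilon)-u_0(\varepsilon')\|^2\le|v_0(\varepsilon)-v_0(\varepsilon')|.$$
Thus $u_0$ is continuous in $\varepsilon$, and it vanishes for $\varepsilon\ge\|y\|$.

(ii) Let $\Gamma_n=PQ_n^{-1}|_M$, so that $\alpha I\le\Gamma_n^{-1}\le\omega I$. For $\varepsilon=0$ we have $\Gamma_np_n=Pu_n=Pu_0=\Gamma_np-r$. Hence $p_n=p-\Gamma_n^{-1}r$ and
$$v_n=\langle p_n,Pu_0\rangle=v_0-\langle r,p\rangle+\langle\Gamma_n^{-1}r,r\rangle .$$
For the last assertion take $y=SQ_0^{-1}p$. ∎

THEOREM 2. *Every stationary sequence of weights with variance $\sigma^2$ has a subsequence with the following property. There is a measurable symmetric matrix function $\theta$, with $0\le\theta(t)\le I$, such that for every $y\in R_T$ all limit points of $Ev_n(0)-v_0(0)$ lie between*
$$\alpha\sigma^2\int_0^T\langle\theta p,p\rangle\,dt\quad\text{and}\quad\omega\sigma^2\int_0^T\langle\theta p,p\rangle\,dt,\qquad p=p_0(0).$$
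*Moreover:*

(i) *if $\theta\ne0$, these bounds are positive for some $y\in R_T$;*

(ii) *$\int_0^T\operatorname{tr}\theta\,dt\le q\min(T,T_*)$;*

(iii) *for every $Q_0$ and $\sigma>0$ with $\sqrt2\,\sigma\|Q_0\|_\infty<1$, there is such a sequence with $|\xi_n|\le\sqrt2\,\sigma$ and $\int_0^T\operatorname{tr}\theta\,dt\ge\min(T,T_*)$.*

*In particular, for one input the largest possible value of $\int_0^T\theta\,dt$ is $\min(T,T_*)$.*

Proof. Define real operators $A_n$ on $L^2(0,T)$ by $\sigma^2\langle A_nf,g\rangle=E\langle P\xi_nf,P\xi_ng\rangle$. Expand in an orthonormal basis of $M$. The short range condition shows that $\langle A_nf,g\rangle=0$ when the supports of $f$ and $g$ are more than $h_n$ apart, and (2) gives
$$\langle A_nf,f\rangle=\int\|P(e^{i\nu t}f)\|^2\,d\mu_n(\nu). \tag{10}$$
Thus $0\le A_n\le I$, and a subsequence converges in the weak operator topology. The limit commutes with every $1_{(0,t)}$, so it is multiplication by a matrix function $\theta$ with $0\le\theta\le I$. Since $E\langle\xi_np,p\rangle=0$, Lemma 4(ii) gives the two bounds.

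(i) Let $\mathcal L$ be the closed span of the functions $e^{i\lambda t}p$, with $p\in M$ and $\lambda\in\mathbb R$. If $f\perp\mathcal L$, then $P(e^{i\nu t}f)=0$ for all $\nu$, so $\theta f=0$ by (10). If the bounds vanish for every $y$, then $\theta$ vanishes on $M$, hence on $\mathcal L$. Therefore $\theta=0$.

(ii) Apply (10) to $f=e^{i\lambda t}e_j$ and sum over $j$. For every real $\lambda$ we get
$$\int_0^T\operatorname{tr}\theta\,dt=\lim_n\int D_T(\nu+\lambda)\,d\mu_n(\nu). \tag{11}$$
Averaging over $\lambda\in[0,L]$ and letting $L\to\infty$ gives $\int\operatorname{tr}\theta\le\Delta_T$. Now use Theorem 1.

(iii) Let $\zeta_n$ take independent symmetric values $\pm1$ on the cells of a uniformly shifted grid of mesh $1/n$. Its covariance is $(1-n|t-t'|)_+$, and its spectral density is a Fejér kernel $k_n$. By (5) we can choose $\nu_n$ with $(k_n*D_T)(\nu_n)\ge\Delta_T-1/n$. With an independent phase $\varphi$, uniform on $[0,2\pi]$, put
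$$\xi_n(t)=\sqrt2\,\sigma\,\zeta_n(t)\cos(\nu_nt+\varphi).$$
Then $\mu_n$ has density $\frac12\big(k_n(\cdot-\nu_n)+k_n(\cdot+\nu_n)\big)$. Since $D_T$ is even, (11) with $\lambda=0$ gives $\int\operatorname{tr}\theta\ge\Delta_T$. Theorem 1 concludes the proof. ∎

COROLLARY 1. *Let $q=1$, $Q_0=1$ and $0<\sigma\le1/2$. Suppose that $G^*z=i\lambda z$ with $\lambda$ real and $B^*z\ne0$. Let $\mathcal V_n$ be the sum of the values $v_n(0)$ for the two targets $S(\cos\lambda t)$ and $S(\sin\lambda t)$. Then*
$$\frac{\sigma^2}{1+\sqrt2\,\sigma}\min\Big(1,\frac{T_*}T\Big)\le\ \sup\ \limsup_n\frac{E\mathcal V_n-\mathcal V_0}{\mathcal V_0}\ \le\frac{\sigma^2}{1-\sqrt2\,\sigma}\min\Big(1,\frac{T_*}T\Big),$$
*where the supremum is over stationary sequences with variance $\sigma^2$ and $|\xi_n|\le\sqrt2\,\sigma$.*

Proof. Since $f_z=e^{i\lambda t}B^*z$, the functions $\cos\lambda t$ and $\sin\lambda t$ belong to $M$. They are therefore the unperturbed optimal controls, and $\mathcal V_0=T$. Add the bounds of Theorem 2 for the two targets, with $\alpha=(1+\sqrt2\sigma)^{-1}$ and $\omega=(1-\sqrt2\sigma)^{-1}$. ∎

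## 3. Convergence of values and optimal controls

Put $\kappa(t)=\min(t,2T-t)_+$.

LEMMA 5. *Assume $T_*=0$.*

(i) *For every $f\in\mathcal F$ there is $g\in L^2(\mathbb R)$ such that $\|g\|\le C\|f\|_T$ and*
$$|\widehat{\kappa f}(i\nu)|\le D_T(\nu)^{1/2}g(\nu).$$

(ii) *Fix $\delta\in(0,T)$. Let $\eta(h)$ be the supremum of $\|Pw\|$ over unit vectors $w$ supported in a subinterval of $[\delta,T]$ of length at most $h$. Then $\eta(h)\to0$ as $h\to0$.*

Proof. (i) Put $f^\nu=\int_0^Te^{-i\nu r}f(\cdot+r)\,dr\in\mathcal F$ and $g(\nu)=\|f^\nu\|_T$. The $j$-th component of $\widehat{\kappa f}(i\nu)$ is the scalar product $\langle f^\nu,P(e^{i\nu t}e_j)\rangle$ in $L^2(0,T)$. This gives the pointwise bound. By Plancherel's theorem and (3), $\|g\|^2\le2\pi T\|f\|_{2T}^2\le C\|f\|_T^2$.

(ii) Put $w_1=w/\kappa$, so that $\|w_1\|\le1/\delta$. Since $\langle w,f\rangle=\langle w_1,\kappa f\rangle$ for $f\in\mathcal F$, part (i) gives
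$$\|Pw\|^2\le C\int D_T(\nu)\,|\hat w_1(i\nu)|^2\,d\nu .$$
We estimate this integral by the large sieve argument (compare [4]). It is unchanged by translating $w_1$, so assume that $w_1$ is supported in $[0,h]$, and let $\psi(\nu)=\hat w_1(i\nu)$. Divide $\mathbb R$ into intervals $Z$ of length $1/h$. On each of them,
$$\sup_Z|\psi|^2\le2h\int_Z|\psi|^2+\frac2h\int_Z|\psi'|^2 .$$
The right sides sum to at most $8\pi h\|w_1\|^2$. Hence
$$\eta(h)^2\le C\delta^{-2}\,\sup_a\ h\int_a^{a+1/h}D_T .$$
The supremum tends to $\Delta_T$, which is $0$ by Theorem 1. ∎

THEOREM 3. *The following are equivalent:*

(a) *$T_*=0$, that is, $R_\tau$ does not depend on $\tau>0$;*

(b) *$E\,d_n(y)^2\to0$ for every short range sequence of weights and every $y\in R_T$;*

(c) *$Ev_n(0)\to v_0(0)$ for every stationary sequence with $Q_0=I$ and every $y\in R_T$.*

Proof. Clearly (b) implies (c). If $T_*>0$, parts (iii) and (i) of Theorem 2 show that (c) fails.

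Assume (a), and fix $p\in L^2(0,T)$ and $\delta\in(0,T)$. Cut $(\delta,T)$ into consecutive intervals $I_j$ of length $h_n$, the last possibly shorter, and put $w_j=P(1_{I_j}\xi_np)$. Expansion in an orthonormal basis of $M$ gives $E\langle w_j,w_k\rangle=0$ for $|j-k|\ge2$. Since $\|\xi_n(t)\|\le1/\alpha$, Lemma 5(ii) yields
$$E\Big\|\sum_jw_j\Big\|^2\le3\sum_jE\|w_j\|^2\le3\alpha^{-2}\eta(h_n)^2\|p\|^2\to0 .$$
The remaining part of $P\xi_np$ has norm at most $\|p\|_\delta/\alpha$. Letting $\delta\to0$, we obtain $E\|P\xi_np\|^2\to0$.

The operators $P\xi_n$ are uniformly bounded. Approximating a compact set $\mathcal K$ by finite sets, we get $E\sup_{p\in\mathcal K}\|P\xi_np\|^2\to0$. Lemma 4(i) now gives (b). ∎

A deterministic weight can be tuned to a single mode of the plant, so the criterion is more restrictive in that case.

THEOREM 4. *The following are equivalent:*

(a) *$T_*=0$, and $e^{\delta G}$ is a compact operator on $R_T$ for every $\delta>0$;*

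(b) *$d_n(y)\to0$ for every $y\in R_T$ and every deterministic sequence of weights with $Q_n^{-1}\rightharpoonup Q_0^{-1}$ in $L^2(0,T)$;*

(c) *$v_n(0)\to v_0(0)$ for every $y\in R_T$ whenever $Q_0=I$, $\nu_n\to\infty$, and $\xi_n=\frac12\cos\nu_nt$ or $\xi_n=\frac12\sin\nu_nt$;*

(d) *$D_T(\nu)\to0$ as $\nu\to\infty$.*

Proof. We first restate (a). Let $T_*=0$ and $0<\delta<T$. By (3), the shift $f\mapsto f(\cdot+\delta)$ induces a bounded operator $\Sigma$ on $M$, and
$$\|f\|_{L^2(\delta,T)}\le\|\Sigma f\|_T\le C\|f\|_{L^2(\delta,T)} .$$
The map $S:M\to R_T$ is unitary, and $e^{\delta G}S=S\Sigma^*$ on $M$. So the compactness in (a) is equivalent to that of the restrictions $M\to L^2(\delta,T)$, $0<\delta<T$.

(a) implies (b). Since $\int_0^\delta|f|\le\sqrt\delta\,\|f\|_T$, the unit ball of $M$ is relatively compact in $L^1(0,T)$. For bounded $p$, the functions $\xi_np$ tend to $0$ weakly\* in $L^\infty$, hence uniformly on that ball as linear functionals. This says that $P\xi_np\to0$. By uniform boundedness of $P\xi_n$, the convergence extends to all $p\in L^2$ and is uniform on compact sets. Apply Lemma 4(i).

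(b) implies (c) by the Riemann–Lebesgue lemma.

(c) implies (d). Lemma 4(ii) gives $P(e^{i\nu t}f)\to0$ as $|\nu|\to\infty$, for every $f\in M$. This extends to the space $\mathcal L$ from the proof of Theorem 2, and it is trivial for $f\perp\mathcal L$. Now take $f=e_j$.

(d) implies (a). We have $\Delta_T=0$, so $T_*=0$ by Theorem 1. The functions $\kappa f$, with $f\in\mathcal F$ and $\|f\|_T\le1$, are bounded in $L^2$ and supported in $[0,2T]$. By Lemma 5(i), their Fourier transforms have uniformly small tails in $L^2$. They therefore form a relatively compact set. Since $\kappa\ge\delta$ on $(\delta,T)$, the restriction $M\to L^2(\delta,T)$ is compact. ∎

REMARK. Suppose that $S$ is onto, as in [14], and has a right inverse of norm $k$. Correcting $u_n(\varepsilon)$ as in the proof of Theorem 6 of [14] gives
$$0\le v_n(0)^{1/2}-v_n(\varepsilon)^{1/2}\le k\sqrt\omega\,\varepsilon .$$
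So a failure of convergence of the values at $\varepsilon=0$ persists for all sufficiently small $\varepsilon>0$.

REMARK. The restriction to finitely many inputs is essential. Let the input space be infinite dimensional, $B$ bounded and $S$ onto. For scalar $\xi_n$ we have
$$\|P\xi_np\|\le C\Big\|\int_0^T\xi_n(t)\,e^{tG}Bp(t)\,dt\Big\|,$$
where $e^{tG}Bp(t)$ is a fixed element of $L^2(0,T;Y)$. Hence condition (c) holds in both theorems. Yet a string controlled on a proper subinterval has $T_*>0$.

## 4. Application to the heat, beam and string equations

COROLLARY 2. (i) *Suppose that the plant is null controllable in every time, that is, $e^{\tau G}Y\subset R_\tau$ for all $\tau>0$. Then the conditions of Theorem 3 hold. Those of Theorem 4 hold if and only if $e^{tG}$ is compact on $Y$ for every $t>0$.*

(ii) *Suppose that the plant is exactly controllable in some time. Then the conditions of Theorem 3 hold if and only if it is exactly controllable in every positive time.*

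Proof. (i) As in [15], $R_{\tau'}=R_\tau+e^{\tau G}R_{\tau'-\tau}=R_\tau$ for $\tau'>\tau$, so $T_*=0$. The inclusion $R_T\subset Y$ is bounded, and so is $e^{\delta G}:Y\to R_T$ by the closed graph theorem. Thus compactness of $e^{\delta G}$ on either space implies compactness of $e^{2\delta G}$ on the other.

(ii) Here $T_*=\inf\{\tau:R_\tau=Y\}$. ∎

In the following examples the space interval is $(0,1)$ and $q=1$.

EXAMPLE 1. The heat equation $w_t=w_{xx}$, with $w(t,0)=0$ and $w_x(t,1)=u(t)$, is null controllable in every time [6]. Its semigroup on $L^2$ is compact. So the harmonic mean law holds for both classes of weights, for every reachable target and uniformly in $\varepsilon\ge0$.

EXAMPLE 2. Consider the hinged beam $w_{tt}+w_{xxxx}=0$, controlled by the bending moment at one end. It is exactly controllable in $H_0^1\times H^{-1}$ in every time (see [17]), and its semigroup is a group of isometries. So the law holds for all random weights of short range. It fails, for some target, along a sequence of weights whose inverses oscillate sinusoidally.

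EXAMPLE 3. Consider the string $w_{tt}=w_{xx}$, with $w(t,0)=0$ and $w_x(t,1)=u(t)$, in its energy space. Here $e^{2G}=-I$ and $S_2$ is an isomorphism. Thus $T_*=2$, and the law fails for both classes.

The excess can be computed when $T=2N$ with $N$ an integer. The constraint $Su=y$ prescribes the function $g(t)=\sum_{k=0}^{N-1}(-1)^ku(t+2k)$ on $(0,2)$. Pointwise minimization gives
$$v_n(0)=\int_0^2g(t)^2\Big(\sum_{k=0}^{N-1}Q_n(t+2k)^{-1}\Big)^{-1}dt .$$
On the cells of length $2/n$, let the values of $Q_n^{-1}$ be independent copies $W_1,W_2,\dots$ of a random variable $W$. Assume that $W$ is bounded, bounded away from zero and has mean $1$. Then $Q_0=1$ and
$$Ev_n(0)=v_0(0)\;E\,\frac N{W_1+\dots+W_N}.$$
The effective weight is therefore the arithmetic mean of $Q_n$ when $T=T_*$, and it tends to the harmonic mean as $N\to\infty$. For $W=1\pm\sigma$ the factor is $1+\sigma^2T_*/T+O(\sigma^4)$, the same leading term as in Corollary 1.
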